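# On the Lanczos Method for Several Right-Hand Sides: Short Proofs and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Saad's 1985 report asserts that $m$ steps of Parlett's modified Lanczos process, following $m$ ordinary steps, are equivalent to $m$ steps of block Lanczos. We show that this is false in general for every $m\ge3$, even for positive definite matrices of condition number at most 7. A rank-one identity gives a short proof of a corrected statement: for $m\ge2$, the two search spaces agree once the first Krylov subspace is extended by $m-2$ steps in both. The same identity gives the orthogonality of the modified process. We also give a short proof of Saad's error bound for positive definite matrices, with a missing factor restored. Exact arithmetic is assumed throughout.

## 1. Introduction

Suppose that two systems

$$Ax^{(i)}=b^{(i)},\qquad i=1,2, \tag{1}$$

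share a real symmetric $N\times N$ matrix. Block methods [5] need both right-hand sides at the outset. For right-hand sides that arrive one after the other, Parlett [6] proposed to project the second system onto the Krylov subspace of the first, and then to enlarge that subspace by a modified Lanczos recurrence.

Saad's report [7] states three results about this approach: an error bound for the projection, the orthogonality of the modified recurrence, and its equivalence with block Lanczos. The last is the result singled out in the abstract of the report. **It cannot be proved as stated, because it is false.** This note gives a counterexample and short proofs of what is true. Our Propositions 1–3 correspond to those of [7].

- Proposition 1 is the error bound for positive definite $A$. It contains a factor $\|v_1\|_{A^{-1}}$ that is omitted in [7] and cannot be dropped.
- Proposition 2 is the orthogonality statement at full strength. One identity replaces the two inductive computations of [7].
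- Proposition 3 is the corrected equivalence. It gives a sufficient condition for the original equality of subspaces, which is also necessary under a nondegeneracy assumption.
- Proposition 4 is a family of examples in which the block Lanczos residual decreases geometrically with $m$, while the modified Lanczos residual has norm at least $1/15$.

The tools are known. The proof of Proposition 1 keeps Saad's splitting of the residual and the classical Chebyshev polynomial. It uses the standard deflation projector [4, Lemma 3.1] in place of his auxiliary system and minimization problem. Viewing an augmented method as a Krylov method for a projected operator is customary in work on deflation [3, 4, 9]. For conjugate gradients the projector used there is oblique, whereas Section 4 needs the orthogonal one. Formula (13) is an instance of the telescoping identity used for low-rank updates in [1, Proposition 3.1]. Related projection methods are analysed in [2].

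The abstract of the journal version [8] announces the error bound and no longer mentions the equivalence. I have seen only that abstract, and claim no priority for any correction made in the body of [8].

Section 2 fixes notation, Section 3 treats the projection, and Section 4 treats the modified process.

## 2. The Lanczos algorithm for a single system

Let $M$ be a symmetric operator on a Euclidean space, and write $K_j(M,u)=\operatorname{span}\{u,Mu,\dots,M^{j-1}u\}$. Starting from a unit vector $u_1$, the Lanczos algorithm computes

$$\beta_{j+1}u_{j+1}=Mu_j-(Mu_j,u_j)u_j-\beta_ju_{j-1}, \tag{2}$$

where $\beta_1u_0=0$ and $\beta_{j+1}$ is the norm of the right side.

As long as they are defined, $u_1,\dots,u_j$ form an orthonormal basis of $K_j(M,u_1)$. Indeed, assume this for $j$. By (2), the product $(Mu_j,u_i)=(u_j,Mu_i)$ is $\beta_j$ for $i=j-1$ and zero for $i<j-1$. So (2) is a Gram–Schmidt step, and the assertion holds for $j+1$.

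Let $v_1,\dots,v_m$ be the Lanczos vectors of $A$, started from the normalized initial residual of the first system. Put $V=[v_1,\dots,v_m]$, $T=V^TAV$ and $P=VV^T$. For every $n$, write $K_n=K_n(A,v_1)$. Since $v_m$ is a polynomial in $A$ of degree exactly $m-1$ applied to $v_1$,

$$K_{m+l}=K_m+\operatorname{span}\{v_m,Av_m,\dots,A^lv_m\},\qquad l\ge0. \tag{3}$$

We need two more facts when $A$ is positive definite. Set $\|x\|_{A^{-1}}=(A^{-1}x,x)^{1/2}$. First, $(A^{-1}x,Ay)=(x,y)$. Hence, for any subspace $S$, the orthogonal complement of $AS$ in the $A^{-1}$ inner product is $S^\perp$. The Galerkin correction from $S$, which makes the residual orthogonal to $S$, therefore minimizes the $A^{-1}$-norm of the residual.

Second, let the spectrum of $A$ lie in $[\lambda,\Lambda]$ with $0<\lambda<\Lambda$. Let $C_m$ be the Chebyshev polynomial of the first kind of degree $m$, and put

$$\gamma=\frac{\Lambda+\lambda}{\Lambda-\lambda},\qquad q(t)=\frac1{C_m(\gamma)}\,C_m\!\left(\frac{\Lambda+\lambda-2t}{\Lambda-\lambda}\right).$$

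Then $q(0)=1$ and $|q|\le1/C_m(\gamma)$ on $[\lambda,\Lambda]$. Expanding $x$ in eigenvectors gives

$$\|q(A)x\|_{A^{-1}}\le \|x\|_{A^{-1}}/C_m(\gamma). \tag{4}$$

## 3. The Lanczos–Galerkin approximation

Let $x_0$ be an initial guess for the second system, with residual $r=b^{(2)}-Ax_0$. Assume that $T$ is nonsingular, as it is when $A$ is positive definite. The Galerkin approximation from $x_0+K_m$ is $\bar z=x_0+VT^{-1}V^Tr$. Its residual is

$$\bar r=Rr,\qquad R=I-AVT^{-1}V^T. \tag{5}$$

The matrix $R$ fixes $K_m^\perp$ pointwise and annihilates $AK_m$. For positive definite $A$ it is thus an orthogonal projector in the $A^{-1}$ inner product.

**Proposition 1.** *Let $A$ be positive definite, with extreme eigenvalues $\lambda<\Lambda$. Let $\alpha$ be the coefficient of $v_1$ when $Pr$ is written in the basis $v_1,Av_1,\dots,A^{m-1}v_1$. Then*

$$\|\bar r\|_{A^{-1}}=\|(I-P)r\|_{A^{-1}}+\epsilon,\qquad |\epsilon|\le\frac{|\alpha|\,\|v_1\|_{A^{-1}}}{C_m(\gamma)}. \tag{6}$$

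**Proof.** Since $q$ has degree $m$ and $q(0)=1$, the vector $Pr-\alpha q(A)v_1$ lies in $AK_m$. Hence

$$\bar r=(I-P)r+\alpha Rq(A)v_1 .$$

The projector $R$ does not increase the $A^{-1}$-norm, so (4) and the triangle inequality give (6). □

The bound printed in [7] is $|\epsilon|\le|\alpha|/C_m(\gamma)$. It follows from (6) when $\lambda\ge1$, but it fails in general. Take

$$m=1,\qquad A=\tfrac16\operatorname{diag}(1,3),\qquad r=v_1=(1,1)^T/\sqrt2 .$$

Then $\alpha=1$, $\gamma=2$ and $\bar r=(1,-1)^T/(2\sqrt2)$. Thus $\epsilon=1$, whereas the printed bound is $1/2$. Here $\|v_1\|_{A^{-1}}=2$, so the bound in (6) is attained.

## 4. Refinement by the modified Lanczos process

From here on $A$ need not be definite. Suppose that $\bar r\ne0$ and put $w_1=\bar r/\|\bar r\|$. By (5), $w_1\perp K_m$. The modified Lanczos process [6, 7] is

$$\bar\beta_{j+1}w_{j+1}=Aw_j-(Aw_j,w_j)w_j-\bar\beta_jw_{j-1}-\delta_jv_m,\qquad \delta_j=(Aw_j,v_m), \tag{7}$$

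where $\bar\beta_1w_0=0$ and $\bar\beta_{j+1}$ is the norm of the right side. Its $p$-th iterate $z_p$ is the Galerkin approximation from $\bar z+K_{m,p}$, where

$$K_{m,p}=\operatorname{span}\{v_1,\dots,v_m,w_1,\dots,w_p\}.$$

Let $B$ be the restriction of $(I-P)A$ to $K_m^\perp$. It maps $K_m^\perp$ into itself, and it is symmetric because $(Bx,y)=(Ax,y)$ for $x,y\in K_m^\perp$. If $x\perp K_m$ and $i<m$, then $Av_i\in K_m$, so $(Ax,v_i)=(x,Av_i)=0$. This gives the identity on which the next two proofs rest:

$$\boxed{\,Ax=Bx+(Ax,v_m)\,v_m\qquad\text{for all }x\perp K_m.\,} \tag{8}$$

**Proposition 2.** *If $w_1,\dots,w_p$ are defined, they are the Lanczos vectors of $B$ started from $w_1$. Consequently $v_1,\dots,v_m,w_1,\dots,w_p$ are orthonormal, and*

$$K_{m,p}=K_m+K_p(B,w_1). \tag{9}$$

**Proof.** For $w_j\in K_m^\perp$, identity (8) gives $Aw_j-\delta_jv_m=Bw_j$ and $(Aw_j,w_j)=(Bw_j,w_j)$. So (7), started in $K_m^\perp$, is the recurrence (2) for the operator $B$ on $K_m^\perp$. □

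Now consider $m$ steps of block Lanczos with starting block $[v_1,w_1]$. They perform the Galerkin projection on $K_m+K_m(A,w_1)$. Proposition 3 of [7] asserts that the two methods are equivalent, on the ground that

$$K_{m,m}=K_m+K_m(A,w_1). \tag{10}$$

The induction that should establish (10) is left there to the reader. By (9), the question is whether $B$ may be replaced by $A$. The next result shows that it may, modulo a longer Krylov subspace.

**Proposition 3.** *Suppose that $w_1,\dots,w_p$ are defined. Let $n\ge m$ and $k=m+p-2-n$. If*

$$\delta_i=0\quad\text{for }1\le i\le k, \tag{11}$$

*then*

$$K_n+K_{m,p}=K_n+K_p(A,w_1). \tag{12}$$

*In particular, (12) always holds for $n\ge\max(m,\,m+p-2)$. Conversely, if $A^nv_1\notin K_n+K_{m,p}$, then (12) implies (11).*

**Proof.** Put $c_i=(AB^{i-1}w_1,v_m)$. By (8), $AB^{j}w_1=B^{j+1}w_1+c_{j+1}v_m$. Multiplying $w_1$ repeatedly by $A$ therefore gives

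$$A^jw_1=B^jw_1+\sum_{i=1}^{j}c_i\,A^{j-i}v_m. \tag{13}$$

By Proposition 2, condition (11) is equivalent to $c_i=0$ for $1\le i\le k$. Indeed, both conditions are empty if $k\le0$, and otherwise both say that $Av_m\perp K_k(B,w_1)$.

Assume (11), and let $j\le p-1$. Every nonzero term of the sum in (13) has $j-i\le p-2-k=n-m$, so it lies in $K_n$ by (3). Thus $A^jw_1$ and $B^jw_1$ agree modulo $K_n$, and (9) gives (12).

Conversely, suppose that (12) holds and (11) fails. Call the common space in (12) $S$. Let $s\le k$ be the first index with $c_s\ne0$, and take $j=s+n-m+1\le p-1$ in (13). The vectors $A^jw_1$ and $B^jw_1$ lie in $S$, and the terms with $i>s$ lie in $K_n\subseteq S$. Hence the remaining term $c_sA^{n-m+1}v_m$ lies in $S$. By (3), $K_{n+1}\subseteq S$, so $A^nv_1\in S$. □

Taking $n=p=m$ shows that Saad's equality (10) holds whenever $\delta_1=\dots=\delta_{m-2}=0$. This covers $m\le2$. It also covers the case in which $K_m$ is invariant under $A$, since then $\delta_j=(w_j,Av_m)=0$.

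When $A^mv_1\notin K_{m,m}$, the vanishing of these $m-2$ numbers is necessary for (10). This proviso cannot be removed. If $w_1$ is the next Lanczos vector $v_{m+1}$, then both sides of (10) equal $K_{2m}$, although $\delta_1\ne0$.

The last result shows that the iterates can differ, and that the modified process need not inherit the convergence bounds of the block method.

**Proposition 4.** *For every $m\ge3$ there are systems (1), with $N=2m+2$ and the spectrum of $A$ in $[1,7]$, with the following properties. For zero initial guesses, both spaces in (10) have dimension $2m$. The modified Lanczos iterate $z_m$ differs from the block Lanczos iterate $y_m$ for the second system. In the Euclidean norm,*

$$\|b^{(2)}-Az_m\|\ge\frac1{15},\qquad \|b^{(2)}-Ay_m\|\le\frac{\sqrt7}{C_m(4/3)}. \tag{14}$$

**Proof.** Take the path with vertices $1,2,\dots,2m+1$, and join a further vertex $N=2m+2$ to vertex $m$. Let $G$ be the adjacency matrix of this tree, and put

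$$A=4I+G,\qquad b^{(1)}=e_1,\qquad b^{(2)}=e_{m+1}.$$

All degrees are at most 3, so the spectrum of $A$ lies in $[1,7]$. From (2), (5) and (7) we get $v_j=e_j$ for $j\le m$, then $\bar z=0$, and then $w_j=e_{m+j}$ for $j\le m+1$. Thus $K_{m,m}=\operatorname{span}\{e_1,\dots,e_{2m}\}$. For $j<m$, the last nonzero entry of $A^jw_1$ along the path is at vertex $m+1+j$. So the block space also has dimension $2m$.

Write $z_m=(\xi_1,\dots,\xi_{2m},0,0)^T$. The Galerkin equations are $\operatorname{tridiag}(1,4,1)\,\xi=e_{m+1}$, of order $2m$. Eliminate from both ends. The pivots are $d_1=4$ and $d_{i+1}=4-1/d_i$, all of which lie in $(3,4]$. The two middle equations become

$$d_m\xi_m+\xi_{m+1}=0,\qquad \xi_m+d_m\xi_{m+1}=1 .$$

The last entry of the residual $\rho=b^{(2)}-Az_m$ is therefore

$$\rho_N=-\xi_m=\frac1{d_m^2-1}\ge\frac1{15}.$$

This proves the first inequality in (14).

The vector $\rho$ is supported on the vertices $2m+1$ and $N$. Since $m\ge3$, the vector $A^2w_1$ belongs to the block space, and its entries at these two vertices are $0$ and $1$. Hence $(\rho,A^2w_1)=\rho_N\ne0$. So $z_m$ violates the Galerkin condition that defines $y_m$.

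Finally, form $q$ for the interval $[1,7]$, where $\gamma=4/3$. Then $q(A)b^{(2)}$ is the residual of a vector in $K_m(A,w_1)$. The minimizing property of $y_m$ and (4) give

$$\|b^{(2)}-Ay_m\|\le\sqrt7\,\|b^{(2)}-Ay_m\|_{A^{-1}}\le\sqrt7\,\|q(A)b^{(2)}\|_{A^{-1}}\le\frac{\sqrt7}{C_m(4/3)}. \qquad\square$$

## 5. Practical consequences

In the example of Proposition 4, the residual of the first system is also at most $\sqrt7/C_m(4/3)$, by the same argument. Solving the first system to high accuracy therefore does not ensure that the two methods behave alike. The sufficient condition $\delta_1=\dots=\delta_{m-2}=0$, on the other hand, can be read from numbers that (7) already computes.

Proposition 3 also shows how to recover the accuracy of the block method. For $m\ge2$, it gives

$$K_{2m-2}+K_{m,m}\supseteq K_m+K_m(A,w_1).$$

One can thus continue the first Lanczos run for at most $m-2$ further steps and add the new vectors to $K_{m,m}$. For positive definite $A$, the Galerkin residual on this enlarged space is no larger, in the $A^{-1}$-norm, than that of $m$ block steps. The added vectors need not be orthogonal to the $w_j$, so this requires extra work.

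## References

[1] B. Beckermann, D. Kressner and M. Schweitzer. Low-rank updates of matrix functions. *SIAM J. Matrix Anal. Appl.* 39:539–565, 2018. arXiv:1707.03045.

[2] T. F. Chan and W. L. Wan. Analysis of projection methods for solving linear systems with multiple right-hand sides. *SIAM J. Sci. Comput.* 18:1698–1721, 1997.

[3] J. Erhel and F. Guyomarc'h. An augmented conjugate gradient method for solving consecutive symmetric positive definite linear systems. *SIAM J. Matrix Anal. Appl.* 21:1279–1299, 2000.

[4] A. Gaul, M. H. Gutknecht, J. Liesen and R. Nabben. A framework for deflated and augmented Krylov subspace methods. *SIAM J. Matrix Anal. Appl.* 34:495–518, 2013. arXiv:1206.1506.

[5] D. P. O'Leary. The block conjugate gradient algorithm and related methods. *Linear Algebra Appl.* 29:293–322, 1980.

[6] B. N. Parlett. A new look at the Lanczos algorithm for solving symmetric systems of linear equations. *Linear Algebra Appl.* 29:323–346, 1980.

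[7] Y. Saad. *On the Lanczos Method for Solving Symmetric Linear Systems with Several Right-Hand-Sides.* Technical Report YALEU/DCS/RR-396, Yale University, 1985.

[8] Y. Saad. On the Lanczos method for solving symmetric linear systems with several right-hand sides. *Math. Comp.* 48:651–662, 1987.

[9] Y. Saad, M. Yeung, J. Erhel and F. Guyomarc'h. A deflated version of the conjugate gradient algorithm. *SIAM J. Sci. Comput.* 21:1909–1926, 2000.
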